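# Precise Privacy in State Estimation: From Fixed to Time-Varying Partial Encryption

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sensor of a stabilizable and detectable linear Gaussian system applies a public linear transformation to each measurement and encrypts some of the resulting scalars with an ideal cipher. For a fixed transformation, Hu, Liu, Shang, and Shu characterized the directions in which the eavesdropper's mean-square error (MSE) diverges. We give a necessary and sufficient condition for arbitrary switching among finitely many transformations, with no restriction on eigenvalues or Jordan structure. In the fixed case we also find the exact growth order. With finitely many transformations, protecting one direction of an $n$-dimensional system can require $n$ encrypted scalars in a step, and minimizing this number is NP-hard. If infinitely many transformations are allowed, two scalars per step suffice for any direction with a nonzero unstable component, and the MSE then has the same order as under full encryption. For a $p$-dimensional space of such directions, $2p$ scalars suffice. Both bounds are sharp in the worst case.

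**Index Terms:** State estimation, partial encryption, switched measurements, observability, privacy.

## I. Introduction

A measurement sent over an open network informs an eavesdropper as well as the intended user. Often only a few combinations of the state are confidential, and the sensor can afford to encrypt only part of each packet. It is then important to know which combinations a scheme protects and how few scalars must be encrypted.

One line of work adds noise [2] or withholds packets [3], at some cost to the user. State-secrecy codes keep the user optimal and drive the eavesdropper toward open-loop prediction, using past data and acknowledgments [4], [5]. Encryption-based methods save effort by choosing when to encrypt [6], by encrypting part of a transformed packet [7], [8], or both [9]. The closest work is that of Hu, Liu, Shang, and Shu [1], who introduced *precise privacy*: the eavesdropper's MSE must diverge in a prescribed direction. Their main theorem [1, Thm. 3] says that, for a fixed transformation, this happens exactly when the unstable part of the direction is not observable from the plaintext.

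That theorem gives no growth rate and does not cover transformations that change with time. The accompanying design [1, Cor. 2] hides an initial segment of a Jordan chain, so its cost can grow with the depth of the confidential variable. We keep the memoryless linear sensor of [1] and let its transformation vary. The results are as follows.

- For any switching sequence over finitely many transformations, the directional MSE diverges if and only if, for each window length, the unstable part of the direction is eventually unobservable from the latest window of plaintext (Theorem 1). A single transformation gives [1, Thm. 3], and in that case we determine the growth order (Proposition 2).
- With finitely many transformations, the least peak number of encrypted scalars can equal $n$ and is NP-hard to compute (Proposition 3).
- Without the finiteness restriction, $2p$ scalars per step give the order of full encryption in every direction of a $p$-dimensional subspace that has a nonzero unstable part. No smaller number works for all systems (Theorem 2).
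- Two scalars make the MSE diverge in any finite set of such directions at once. One scalar suffices outside an explicit exceptional class, but it fails for an irrational planar rotation (Theorem 3).

Several ingredients have precedents. Mo and Sinopoli [10, Lemma 3] compared the Kalman covariance under packet losses with an inverse Gramian, for diagonalizable systems with all eigenvalues outside the unit circle. Proposition 1 extends that comparison. Marelli et al. [11] studied boundedness of the whole expected covariance under randomly switched measurements, whereas Theorem 1 concerns each direction and each switching sequence. Jungers, Kundu, and Heemels [12] applied Skolem's theorem on linear recurrences to observability under data losses, and we use the same tool. Zhang, Cheng, and Xia [13] proved NP-hardness of functional privacy when individual state variables are blocked. In Proposition 3 the sensor may choose arbitrary linear combinations.

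**Notations:** The symbol $\oplus$ denotes a direct sum, $[X;Y]$ a vertical concatenation, and $\mathrm{Rot}(\theta)$ the planar rotation by $\theta$. We write $a_k\asymp b_k$ if $a_k/b_k$ stays between two positive constants for all large $k$. The letter $c$ denotes a positive constant that is independent of time and may change between occurrences.

## II. Problem Formulation

### A. System Description

The system is that of [1]:

$$
x(k+1)=Ax(k)+Bw(k),\qquad z(k)=Cx(k)+v(k),\tag{1}
$$

with $x(k)\in\mathbb R^n$ and $z(k)\in\mathbb R^m$. The initial state is centered Gaussian with covariance $P(0)\ge0$. The vectors $[w(k);v(k)]$ are centered Gaussian, independent of each other and of $x(0)$, with covariance
$\Sigma=\left[\begin{smallmatrix}Q&S\\S^{\mathrm T}&R\end{smallmatrix}\right]>0$.
Throughout, $(A,B)$ is stabilizable, $(C,A)$ is detectable, and $A$ has spectral radius at least one.

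Choose real coordinates in which

$$
A=A_{\mathrm u}\oplus A_{\mathrm s},\qquad A_{\mathrm u}=A_+\oplus A_0\in\mathbb R^{n_{\mathrm u}\times n_{\mathrm u}},\qquad C=[C_{\mathrm u},C_{\mathrm s}].\tag{2}
$$

The eigenvalues of $A_+$, $A_0$, and $A_{\mathrm s}$ lie outside, on, and inside the unit circle, respectively. We partition $x$, $B$, and a direction $\varphi=[\varphi_{\mathrm u};\varphi_{\mathrm s}]$ accordingly. The objects $A_{\mathrm u}$, $C_{\mathrm u}$, and $\varphi_{\mathrm u}$ are restrictions to the unstable invariant subspace, so they agree with those in [1].

### B. Problems of Interest

A *scheme* is a public deterministic sequence of invertible $m\times m$ matrices $L_{\mathrm u}(k)=[L_{\mathrm c}(k);L_{\mathrm e}(k)]$. The sensor encrypts the $m_{\mathrm c}(k)$ entries of $L_{\mathrm c}(k)z(k)$ and sends $L_{\mathrm e}(k)z(k)$ in the clear. The user recovers $z(k)$ and therefore keeps the optimal estimate. As in [1], the ciphertext is useless to the eavesdropper, whose directional MSE is

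$$
\varepsilon_k(\varphi)=\mathrm{Var}\big(\varphi^{\mathrm T}x(k)\mid L_{\mathrm e}(t)z(t),\ 0\le t<k\big).\tag{3}
$$

It never exceeds $\bar\varepsilon_k(\varphi)=\mathrm{Var}(\varphi^{\mathrm T}x(k))$, its value under full encryption.

A scheme is *finite-mode* if $L_{\mathrm e}(k)$ takes finitely many values, called its modes. To *encrypt a subspace* $\mathcal H$ at time $k$ means to take $L_{\mathrm u}(k)$ orthogonal with $\ker L_{\mathrm e}(k)=\mathcal H$. This costs $m_{\mathrm c}(k)=\dim\mathcal H$ scalars.

**Definition 1** ([1]). A scheme achieves *$\varphi$-precise privacy* if $\varepsilon_k(\varphi)\to\infty$.

This requires $\varphi_{\mathrm u}\ne0$, since otherwise $\bar\varepsilon_k(\varphi)$ is bounded.

**Definition 2.** Let $\varphi_{\mathrm u}\neq0$. A scheme achieves *full-order privacy* for $\varphi$ if $\varepsilon_k(\varphi)\asymp\bar\varepsilon_k(\varphi)$.

By Proposition 2 below, full-order privacy implies precise privacy.

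To describe growth orders, let $F$ be a real matrix with no eigenvalue in the open unit disk, and let $\psi\ne0$ be real. The *roots* of $(\psi,F)$ are those of the monic polynomial $\mu$ of least degree with $\psi^{\mathrm T}\mu(F)=0$. Thus the multiplicity of $\lambda$ is the least $j$ for which $\psi^{\mathrm T}(F-\lambda I)^j$ vanishes on the generalized eigenspace of $\lambda$.

The *type* $(\rho,j)$ of $(\psi,F)$ is the lexicographically largest pair (modulus, multiplicity) among its roots. A root attaining it is *dominant*. For a direction $\varphi$, these terms refer to $(\varphi_{\mathrm u},A_{\mathrm u})$. Put

$$
g_{\rho,j}(k)=\begin{cases}\rho^{2k}k^{2j-2},&\rho>1,\\ k^{2j-1},&\rho=1.\end{cases}\tag{4}
$$

## III. Privacy With Finitely Many Modes

### A. Reduction to the unstable dynamics

The results of this subsection hold for all schemes. We begin with two standard facts. The first is a quantitative form of [1, Lemma 2].

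**Lemma 1.** *If $(\psi,F)$ has type $(\rho,j)$, then $\sum_{i=0}^k\|\psi^{\mathrm T}F^i\|^2\asymp g_{\rho,j}(k)$. For each fixed $i_0$, the smallest eigenvalue of $\sum_{i=i_0}^kF^i(F^i)^{\mathrm T}$ tends to infinity.*

**Lemma 2.** *For a deterministic vector $\eta=[a;b(0);\cdots;b(k-1)]$, run (1) with $x(0)=P(0)^{1/2}a$ and $[w(t);v(t)]=\Sigma^{1/2}b(t)$. Then*

$$
\varepsilon_k(\varphi)=\max\big\{(\varphi^{\mathrm T}x(k))^2:\ \|\eta\|\le1,\ L_{\mathrm e}(t)z(t)=0\text{ for }t<k\big\}.\tag{5}
$$

*Proof.* Both lemmas are proved in Appendix A. ∎

Let $\Pi(t)$ be the orthogonal projector onto the row space of $L_{\mathrm e}(t)$, with $\Pi(t)=0$ if everything is encrypted. For a sequence $\xi(t)\in\mathbb R^{n_{\mathrm u}}$, define its increments $\omega(t)=\xi(t+1)-A_{\mathrm u}\xi(t)$ and

$$
\mathcal E_k(\xi)=\|\xi(0)\|^2+\sum_{t<k}\|\omega(t)\|^2,\qquad
J_k(\xi)=\mathcal E_k(\xi)+\sum_{t<k}\|\Pi(t)C_{\mathrm u}\xi(t)\|^2.\tag{6}
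$$

Let $\Gamma_k(\varphi)$ be the maximum of $(\varphi_{\mathrm u}^{\mathrm T}\xi(k))^2$ subject to $J_k(\xi)\le1$. Let $\Gamma_k^0(\varphi)$ be the same maximum when the $A_+$-component of every increment is required to vanish. Neither quantity involves the noise statistics or the stable dynamics.

**Proposition 1.** *There is a constant $c$, depending only on the system, such that for every scheme, every $k$, and every $\varphi$,*

$$
\varepsilon_k(\varphi)\le c\big(\Gamma_k^0(\varphi)+\|\varphi\|^2\big),\qquad
\Gamma_k^0(\varphi)\le\Gamma_k(\varphi)\le c\big(\varepsilon_k(\varphi)+\|\varphi\|^2\big).\tag{7}
$$

*If $A$ has no eigenvalue on the unit circle, then*

$$
\Gamma_k^0(\varphi)=\varphi_{\mathrm u}^{\mathrm T}A_{\mathrm u}^k\Big(I+\sum_{t<k}(C_{\mathrm u}A_{\mathrm u}^t)^{\mathrm T}\Pi(t)C_{\mathrm u}A_{\mathrm u}^t\Big)^{-1}(A_{\mathrm u}^k)^{\mathrm T}\varphi_{\mathrm u}.\tag{8}
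$$

*Proof.* See Appendix B. ∎

Thus $\varepsilon_k$, $\Gamma_k$, and $\Gamma_k^0$ diverge together, and when they do, they have the same order.

### B. An exact condition under arbitrary switching

For $1\le W\le k$, the subspace observable from the latest $W$ plaintexts is

$$
\mathcal O(k,W)=\text{row space of }\big[L_{\mathrm e}(k-1)C_{\mathrm u}A_{\mathrm u}^{-1};\ \cdots;\ L_{\mathrm e}(k-W)C_{\mathrm u}A_{\mathrm u}^{-W}\big].\tag{9}
$$

We use the Skolem–Mahler–Lech theorem [14]: *the zero set of a linear recurrence sequence over a field of characteristic zero is the union of a finite set and finitely many infinite arithmetic progressions.* In particular, this set is ultimately periodic.

**Theorem 1.** *Consider a finite-mode scheme, a direction $\varphi$, and an infinite set $\mathbb K$ of times. Then $\varepsilon_k(\varphi)\to\infty$ along $\mathbb K$ if and only if*

$$
\text{for every }W\ge1,\quad \varphi_{\mathrm u}\notin\mathcal O(k,W)\ \text{ for all sufficiently large }k\in\mathbb K.\tag{10}
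$$

*In particular, (10) with $\mathbb K=\mathbb N$ is equivalent to $\varphi$-precise privacy.*

*Proof.* By Proposition 1, we may work with $\Gamma_k$.

*Necessity.* Suppose that, for some $W$, we have $\varphi_{\mathrm u}\in\mathcal O(k,W)$ for infinitely many $k\in\mathbb K$. For these $k$,

$$
\varphi_{\mathrm u}^{\mathrm T}=\sum_{s=1}^Wa_s^{\mathrm T}\Pi(k-s)C_{\mathrm u}A_{\mathrm u}^{-s}.
$$

There are finitely many words of $W$ modes, so the vectors $a_s$ can be chosen bounded independently of $k$. Every sequence $\xi$ satisfies

$$
A_{\mathrm u}^{-s}\xi(k)=\xi(k-s)+\sum_{t=k-s}^{k-1}A_{\mathrm u}^{k-s-1-t}\omega(t).
$$

If $J_k(\xi)\le1$, then all $\omega(t)$ and $\Pi(t)C_{\mathrm u}\xi(t)$ with $t<k$ have norm at most one. The two identities give $|\varphi_{\mathrm u}^{\mathrm T}\xi(k)|\le c$. Hence $\Gamma_k(\varphi)$ is bounded at these times.

*Sufficiency.* Assume (10). It is enough to show that every subsequence of $\mathbb K$ has a further subsequence on which $\Gamma_k(\varphi)\to\infty$. By diagonal extraction, choose the further subsequence $k_i$ and modes $M_1,M_2,\ldots$ so that, for each $s$, we have $L_{\mathrm e}(k_i-s)=M_s$ for all large $i$.

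By (10), $\varphi_{\mathrm u}$ lies outside the span of the rows of $M_sC_{\mathrm u}A_{\mathrm u}^{-s}$, $s\le W$, for every $W$. These spans increase with $W$ and eventually become constant. Hence there is a real vector $\beta$ with

$$
\varphi_{\mathrm u}^{\mathrm T}\beta=1,\qquad M_sC_{\mathrm u}A_{\mathrm u}^{-s}\beta=0\quad(s\ge1).\tag{11}
$$

For each mode $M$, the entries of $MC_{\mathrm u}A_{\mathrm u}^{-s}\beta$ are linear recurrence sequences in $s$. Their common zero set is therefore ultimately periodic. Since there are finitely many modes, we can choose $N$ and $r_0$ such that all these sets have period $N$ on $s>r_0N$. For such $s$, (11) then gives $M_sC_{\mathrm u}A_{\mathrm u}^{-s-rN}\beta=0$ for every $r\ge0$. The subspace $\mathcal U=\operatorname{span}\{A_{\mathrm u}^{-rN}\beta:r\ge0\}$ thus satisfies

$$
\beta\in\mathcal U,\qquad A_{\mathrm u}^N\mathcal U=\mathcal U,\qquad M_sC_{\mathrm u}A_{\mathrm u}^{-s}\mathcal U=\{0\}\quad(s>r_0N).\tag{12}
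$$

Fix $\delta>0$ and apply Lemma 1 to the restriction of $A_{\mathrm u}^N$ to $\mathcal U$. As the smallest eigenvalue of its Gramian diverges, there are $r_1>r_0$ and vectors $u_r\in\mathcal U$ with

$$
\sum_{r=r_0}^{r_1}A_{\mathrm u}^{rN}u_r=\beta,\qquad \sum_{r=r_0}^{r_1}\|u_r\|^2\le\delta.
$$

Take $k=k_i>r_1N$ so large that $L_{\mathrm e}(k-s)=M_s$ for $1\le s\le r_1N$. Define

$$
\xi(k-s)=A_{\mathrm u}^{-s}\sum_{\substack{r_0\le r\le r_1\\ rN\ge s}}A_{\mathrm u}^{rN}u_r,\qquad 0\le s\le k.
$$

Then $\xi(0)=0$ and $\xi(k)=\beta$. The increments are $\omega(k-rN-1)=u_r$ for $r_0\le r\le r_1$, and zero otherwise.

Moreover, $L_{\mathrm e}(k-s)C_{\mathrm u}\xi(k-s)=0$ for $1\le s\le k$. This follows from (11) when $s\le r_0N$, from (12) when $r_0N<s\le r_1N$, and from $\xi(k-s)=0$ for larger $s$. Therefore $J_k(\xi)\le\delta$, and $\Gamma_{k_i}(\varphi)\ge1/\delta$ for all large $i$. Since $\delta$ is arbitrary, the claim follows. ∎

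**Remark 1.** If $L_{\mathrm e}$ is fixed and $W\ge n_{\mathrm u}$, then $\mathcal O(k,W)$ is the observable subspace of $(L_{\mathrm e}C_{\mathrm u},A_{\mathrm u})$, and Theorem 1 reduces to [1, Thm. 3]. Theorem 1 also covers all periodic schemes and each realization of the intermittent scheme in [1]. Section V shows that both implications can fail with infinitely many modes.

For a fixed transformation, the criterion can be sharpened to an exact order.

**Proposition 2.** *Let $L_{\mathrm e}$ be fixed. Let the columns of $V$ be an orthonormal basis of the unobservable subspace of $(L_{\mathrm e}C_{\mathrm u},A_{\mathrm u})$, and write $A_{\mathrm u}V=VA_V$. If $V^{\mathrm T}\varphi_{\mathrm u}=0$, then $\varepsilon_k(\varphi)$ is bounded. Otherwise,*

$$
\varepsilon_k(\varphi)\asymp g_{\rho,j}(k),
$$

*where $(\rho,j)$ is the type of $(V^{\mathrm T}\varphi_{\mathrm u},A_V)$. In particular, taking $L_{\mathrm e}=0$ gives $\bar\varepsilon_k(\varphi)\asymp g_{\rho,j}(k)$ when $\varphi$ has type $(\rho,j)$.*

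*Proof.* See Appendix C. ∎

The estimate in [1, Prop. 2] is a lower bound on the total MSE. Proposition 2 gives matching upper and lower bounds in each divergent direction.

### C. The least number of encrypted scalars

For $\varphi_{\mathrm u}\ne0$, define

$$
m^\star(\varphi)=\min\big\{\dim C_{\mathrm u}\mathcal V:\ \mathcal V\subseteq\mathbb R^{n_{\mathrm u}}\text{ is an }A_{\mathrm u}\text{-invariant subspace},\ \varphi_{\mathrm u}\not\perp\mathcal V\big\}.\tag{13}
$$

**Proposition 3.** *Suppose that $\varphi_{\mathrm u}\ne0$ and that no ratio of two distinct eigenvalues of $A_{\mathrm u}$ is a root of unity. Among finite-mode schemes achieving $\varphi$-precise privacy, the least value of $\max_km_{\mathrm c}(k)$ is $m^\star(\varphi)$, and a fixed scheme attains it. This value can equal $n$. Computing it from rational data is NP-hard, even when $2$ is the only eigenvalue of $A$.*

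*Proof.* See Appendix D. ∎

## IV. Privacy With Unrestricted Time Variation

Equation (12) explains the cost of finite-mode schemes: a mode that hides a free trajectory often enough must hide a whole subspace. A scheme with infinitely many modes can follow a single trajectory instead.

### A. Full-order privacy

A scheme *hides* a real sequence $\xi$ if $L_{\mathrm e}(t)C_{\mathrm u}\xi(t)=0$ for all $t$. It hides a complex sequence if it hides the real and imaginary parts. Encrypting the span of $C_{\mathrm u}\operatorname{Re}\xi(t)$ and $C_{\mathrm u}\operatorname{Im}\xi(t)$ hides $\xi$ with at most two scalars per step, and with at most one if $\xi$ is real.

Applying the definition of $\Gamma_k$ to the two parts and adding gives

$$
|\varphi_{\mathrm u}^{\mathrm T}\xi(k)|^2\le\Gamma_k(\varphi)\,\mathcal E_k(\xi)\qquad\text{for every hidden }\xi.\tag{14}
$$

For an eigenvalue $\lambda$ of $A_{\mathrm u}$ and a vector $\beta$ in its generalized eigenspace, put

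$$
\xi_{\lambda,\beta}(t)=\begin{cases}A_{\mathrm u}^t\beta,&|\lambda|>1,\\[2pt] \sum_{i=0}^{t-1}\lambda^{t-1-i}A_{\mathrm u}^i\beta,&|\lambda|=1.\end{cases}\tag{15}
$$

In the second case the trajectory is driven at resonance, with increments $\lambda^t\beta$.

**Lemma 3.** *Let $\varphi$ have type $(\rho,j)$ and dominant root $\lambda$. Let $\beta$ lie in the generalized eigenspace of $\lambda$ and satisfy $\varphi_{\mathrm u}^{\mathrm T}(A_{\mathrm u}-\lambda I)^{j-1}\beta\ne0$. Then $\xi=\xi_{\lambda,\beta}$ satisfies*

$$
\begin{aligned}
|\varphi_{\mathrm u}^{\mathrm T}\xi(k)|&\asymp\rho^kk^{j-1},&\mathcal E_k(\xi)&=\|\beta\|^2&&\text{if }\rho>1,\\
|\varphi_{\mathrm u}^{\mathrm T}\xi(k)|&\asymp k^{j},&\mathcal E_k(\xi)&=k\|\beta\|^2&&\text{if }\rho=1.
\end{aligned}
$$

*Every scheme that hides $\xi$ achieves full-order privacy for $\varphi$.*

*Proof.* See Appendix E. ∎

Such a vector $\beta$ exists by the definition of multiplicity, and it can be taken real when $\lambda$ is real.

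**Theorem 2.** *Let $p\ge1$.*

1. *For every subspace $\Phi\subseteq\mathbb R^n$ of dimension $p$, some scheme with orthogonal $L_{\mathrm u}(k)$ and $m_{\mathrm c}(k)\le2p$ achieves full-order privacy for all $\varphi\in\Phi$ with $\varphi_{\mathrm u}\ne0$. If $A_{\mathrm u}$ has only real eigenvalues, $m_{\mathrm c}(k)\le p$ suffices.*
2. *There are a system and a $p$-dimensional subspace for which no scheme with $m_{\mathrm c}(k)\le2p-1$ for all $k$ has this property.*

*Proof.* *Part 1.* Start with $\Phi_0=\{\varphi_{\mathrm u}:\varphi\in\Phi\}$. While $\Phi_{i-1}\ne\{0\}$, take a nonzero vector in it of lexicographically largest type $(\rho_i,j_i)$. Choose $\lambda_i$ and $\beta_i$ for this vector as in Lemma 3, and set

$$
\Phi_i=\{\psi\in\Phi_{i-1}:\psi^{\mathrm T}(A_{\mathrm u}-\lambda_iI)^{j_i-1}\beta_i=0\}.
$$

The dimension drops each time, so there are at most $p$ steps. Hide all the sequences $\xi_{\lambda_i,\beta_i}$. This takes at most $2p$ scalars per step, or $p$ when the sequences are real.

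Each nonzero $\psi\in\Phi_0$ belongs to some $\Phi_{i-1}\setminus\Phi_i$. Then $\lambda_i$ is a root of $(\psi,A_{\mathrm u})$ of multiplicity at least $j_i$. By maximality, $\psi$ has type exactly $(\rho_i,j_i)$, with $\lambda_i$ dominant. Lemma 3 therefore applies with $\lambda_i$ and $\beta_i$.

*Part 2.* Take $A=\mathrm{Rot}(\theta_1)\oplus\cdots\oplus\mathrm{Rot}(\theta_p)$, where $\pi,\theta_1,\ldots,\theta_p$ are linearly independent over $\mathbb Q$. Let $B=C=Q=R=P(0)=I_{2p}$ and $S=0$. Let $\Phi$ be spanned by the first coordinate vector of each block. Here $\bar\varepsilon_k(\varphi)=(k+1)\|\varphi\|^2$.

If $m_{\mathrm c}(t)<2p$, the plaintext reveals $\ell_t^{\mathrm T}z(t)$ for some unit vector $\ell_t$. Since $A$ is orthogonal, $(A^s\ell_t)^{\mathrm T}x(t+s)-\ell_t^{\mathrm T}z(t)$ has variance $s+1$. Thus

$$
\varepsilon_{t+s}(A^s\ell_t)\le s+1\qquad(s\ge1).\tag{16}
$$

By Kronecker's theorem [16], the positive powers of $A$ are dense in the compact group of block rotations. For each $i\ge1$, choose $W_i$ so that every block rotation is within $1/i$ of some $A^s$ with $1\le s\le W_i$. Every vector is carried into $\Phi$ by some block rotation. Hence, for $t_i=iW_i$, there is $s_i\in[1,W_i]$ such that $\psi_i=A^{s_i}\ell_{t_i}$ is within $1/i$ of $\Phi$.

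Pass to a subsequence on which $\psi_i$ converges to a unit vector $\varphi\in\Phi$, and put $k_i=t_i+s_i$. The function $\sqrt{\varepsilon_k(\cdot)}$ is a seminorm, so

$$
\sqrt{\varepsilon_{k_i}(\varphi)}\le\sqrt{W_i+1}+\|\varphi-\psi_i\|\sqrt{k_i+1}=o(\sqrt{k_i}).
$$

Full-order privacy therefore fails for $\varphi$. ∎

When a single expanding mode dominates, the leading constant of full encryption can be attained as well.

**Proposition 4.** *Let $\varphi$ have type $(\rho,j)$ with $\rho>1$, and suppose its dominant root $\lambda$ is unique up to conjugation. Then some scheme with $m_{\mathrm c}(k)\le2$ achieves $\varepsilon_k(\varphi)/\bar\varepsilon_k(\varphi)\to1$. If $\lambda$ is real, $m_{\mathrm c}(k)\le1$ suffices.*

*Proof.* See Appendix F. ∎

**Remark 2.** It is observed in [1, Remark 6] that variables deeper in a Jordan chain need more encrypted channels. For finite-mode schemes this is unavoidable: the example in Appendix D needs $n$ scalars. Theorem 2 protects the same variable at full order with one. The sequences (15) can be computed offline, and the sensor needs no past measurements or acknowledgments.

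### B. One scalar or two

Call a direction with $\varphi_{\mathrm u}\ne0$ *exceptional* if all its roots are simple, have modulus one, and are not roots of unity.

**Theorem 3.** *Let $\Psi$ be a finite set of directions with nonzero unstable components.*

1. *Some scheme with $m_{\mathrm c}(k)\le2$ achieves $\varphi$-precise privacy for every $\varphi\in\Psi$.*
2. *If no member of $\Psi$ is exceptional, $m_{\mathrm c}(k)\le1$ suffices.*
3. *Let $A=\mathrm{Rot}(\theta)$ with $\theta/\pi$ irrational, $B=C=Q=R=P(0)=I_2$, and $S=0$. Every scheme with $m_{\mathrm c}(k)\le1$ for all $k$ has $\liminf_k\varepsilon_k(\varphi)<\infty$ for every $\varphi$.*

*Proof.* *Parts 1 and 2.* Let $\psi_1,\ldots,\psi_r$ be the unstable components. For each $\psi_l$ choose $\lambda_l$ and $\beta_l$ as in Lemma 3, taking $\lambda_l$ to be a root of unity whenever possible. Number the directions so that those for which $\lambda_l$ is a root of unity come first. For $a\in\mathbb C^r$, put

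$$
\xi=\sum_{l=1}^ra_l\,\xi_{\lambda_l,\beta_l},\qquad\text{so that}\qquad\mathcal E_k(\xi)=O(k).
$$

We find $a$ such that $|\psi_i^{\mathrm T}\xi(k)|/\sqrt k\to\infty$ for all $i$, and $|\psi_i^{\mathrm T}\operatorname{Re}\xi(k)|/\sqrt k\to\infty$ for all nonexceptional directions. By (14) and (7), hiding $\xi$ then proves Part 1, and hiding $\operatorname{Re}\xi$ proves Part 2.

First consider the $\psi_i$ of type $(1,1)$. For these, (15) gives

$$
\frac{\psi_i^{\mathrm T}\xi(k)}{k}=\sum_{l:\,|\lambda_l|=1}a_l\,h_{il}\,\lambda_l^{k-1},\qquad h_{il}=\psi_i^{\mathrm T}\beta_l,\qquad h_{ii}\ne0.\tag{17}
$$

Let $l(i)\le i$ be the first index in this sum with $h_{il}\ne0$. If the direction is nonexceptional, then $\lambda_i$ is a root of unity, and by the numbering so is $\lambda_{l(i)}$. For these directions the numbers $h_{i,l(i)}\lambda_{l(i)}^{k-1}$ take finitely many nonzero values. Choose $\alpha\in\mathbb C$ of modulus one so that none of their products with $\alpha$ is purely imaginary.

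Set $a_l=\alpha\delta^l$ with $\delta>0$ small. The term $l(i)$ then dominates (17). Consequently, (17) is bounded away from zero uniformly in $k$, and so is its real part for nonexceptional directions. The sum is Lipschitz in $a$ uniformly in $k$, so both properties persist on a small polydisc around this point.

For $\psi_i$ of any other type, Lemma 3 gives $|\psi_i^{\mathrm T}\xi_{\lambda_i,\beta_i}(k)|\ge ck^2$ for large $k$. Draw $a$ uniformly from the polydisc. Given the other coordinates, the event $|\psi_i^{\mathrm T}\operatorname{Re}\xi(k)|\le k^{3/4}$ confines $a_i$ to a strip of width $O(k^{-5/4})$. These probabilities are summable. By the Borel–Cantelli lemma, almost every $a$ avoids all but finitely many of the events. Any such $a$ has the required properties.

*Part 3.* Suppose that $\|\varphi\|=1$ and $\varepsilon_t(\varphi)\to\infty$. Let $X_t$ be the eavesdropper's error covariance for the random walk $A^{-t}x(t)$, and put $\varphi_t=A^{-t}\varphi$. Then

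$$
\varepsilon_t(\varphi)=\varphi_t^{\mathrm T}X_t\varphi_t,\qquad X_{t+1}=X_t+I-D_t,
$$

where $D_t\ge0$ is the reduction due to the plaintext at time $t$. The trace $T_t=\operatorname{Tr}X_t$ starts at $2$, increases by at most $2$ per step, and tends to infinity. By (16) with $s=1$, the smallest eigenvalue of $X_t$ is at most $2$ for $t\ge1$. Let $u_t$ be a corresponding unit eigenvector.

By Dirichlet's approximation theorem [16], there are arbitrarily large $q\ge5$ and integers $b$ coprime to $q$ with $|\theta/\pi-b/q|<q^{-2}$. For such a $q$, let $k-1$ be the last time at which $T_t<q^2$. Then $T_k<q^2+2$, and $T_t\ge q^2$ for all $t\ge k$. For $k\le t<k+q$,

$$
X_t-X_k=(t-k)I-\sum_{s=k}^{t-1}D_s,\qquad \operatorname{Tr}\sum_{s=k}^{t-1}D_s\le2(t-k)+2.
$$

It follows that $\|X_t-X_k\|\le q+2$, and hence $\|X_ku_t\|\le q+4$. The largest eigenvalue of $X_k$ is at least $q^2-2$, so

$$
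|\sin\angle(u_t,u_k)|\le\frac{q+4}{q^2-2}\le\frac2q.
$$

For $0\le s<q$, the angle $s\theta$ is within $\pi/q$ of $s\pi b/q$. The latter angles run through all multiples of $\pi/q$ modulo $\pi$. Hence, for some $t\in[k,k+q)$, the lines through $\varphi_t$ and $u_k$ make an angle of at most $3\pi/(2q)$. At that time $|\sin\angle(\varphi_t,u_t)|\le7/q$ and $T_t\le q^2+2q$. Therefore

$$
\varepsilon_t(\varphi)\le2+\frac{49}{q^2}(q^2+2q)\le71.
$$

Since $t\ge k\ge(q^2-2)/2$, such times are arbitrarily large. This contradicts $\varepsilon_t(\varphi)\to\infty$. ∎

**Remark 3.** The sensor in [1] may also discard components that do not affect the user's estimate. Theorem 1 and Propositions 1 and 2 involve only $L_{\mathrm e}(k)$, so they hold in that setting, and our designs can be applied after the compression of [1, Thm. 1].

Discarding does not lower the cost in the examples proving Proposition 3, Theorem 2(2), and Theorem 3(3). There the user's gain is $A(P^{-1}+C^{\mathrm T}C)^{-1}C^{\mathrm T}$, where $P>0$ is its error covariance and $A$ is invertible. Preserving the estimate thus forces $\ker L_{\mathrm u}(k)\subseteq\ker C^{\mathrm T}$. Hence $L_{\mathrm c}(k)$ must be injective on $\ker L_{\mathrm e}(k)\cap\operatorname{range}C$, which gives the same lower bounds.

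## V. Examples

Both examples are evaluated analytically.

### A. Planar oscillator

Let $A=\mathrm{Rot}(\theta)$, $B=C=Q=R=P(0)=I_2$, $S=0$, and $\varphi=[1;0]$.

For $\theta=\pi/2$, every fixed nonzero plaintext row makes the system observable, so a fixed scheme must encrypt both scalars. The two-mode scheme $L_{\mathrm e}(k)=[1,-(-1)^k]$ hides $A^k[1;1]$, whose first entry never vanishes. Condition (10) holds, and one encrypted scalar suffices. The spectral assumption in Proposition 3 therefore cannot be dropped.

For irrational $\theta/\pi$, encrypt the line through $A^k\varphi$ at time $k$. Since $\varphi^{\mathrm T}A^k\varphi=\cos k\theta\ne0$, condition (10) holds again. Nevertheless, precise privacy fails by Theorem 3(3). Thus (10) is not sufficient when there are infinitely many modes.

### B. Target tracking system

Consider the nine-state tracking model of [1, Sec. V-B], with $B=I$ and $S=0$. Its vertical axis has

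$$
A_z=\begin{bmatrix}1&\Delta&\Delta^2/2\\0&1&\Delta\\0&0&1\end{bmatrix},\qquad
Q_z=\sigma\begin{bmatrix}\Delta^5/20&\Delta^4/8&\Delta^3/6\\ \Delta^4/8&\Delta^3/3&\Delta^2/2\\ \Delta^3/6&\Delta^2/2&\Delta\end{bmatrix},
$$

where $\Delta=0.1$ and $\sigma=0.25$. The outputs $z_5$ and $z_6$ measure vertical position and acceleration. The direction $\varphi$ selects the vertical acceleration.

An invariant subspace containing a vector $\beta$ with $\varphi^{\mathrm T}\beta\ne0$ also contains $(A-I)^2\beta$. This vector has nonzero vertical position and zero acceleration, so $C\beta$ and $C(A-I)^2\beta$ are independent. By Proposition 3, every finite-mode scheme achieving precise privacy encrypts at least two scalars at some step.

Instead, encrypt only $z_6(k)$, and send $z_1(k),\ldots,z_4(k)$ and

$$
z_5(k)-\frac{(k\Delta)^2}{6}\,z_6(k)
$$

in the clear. In Lemma 2, take $x(0)=0$, $v=0$, and the constant vertical input $[\Delta^3/6;\Delta^2/2;\Delta]$. The vertical state is then $[(t\Delta)^3/6;(t\Delta)^2/2;t\Delta]$, the plaintext is zero, and $\|\eta\|^2=k\Delta/\sigma$. After rescaling $\eta$, (5) gives

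$$
0.025\,k\le\varepsilon_k(\varphi)\le\bar\varepsilon_k(\varphi)=0.025\,k+\varphi^{\mathrm T}P(0)\varphi.
$$

One encrypted scalar thus matches full encryption up to the initial variance.

Along a noise-free trajectory with vertical acceleration $a$, the displayed plaintext is a quadratic in $k$ with leading coefficient $a\Delta^2/3$. Hence $\varphi_{\mathrm u}\in\mathcal O(k,3)$ for all $k\ge3$. So (10) is not necessary either when there are infinitely many modes.

## VI. Conclusion

The observability criterion for precise privacy extends to every switching sequence over finitely many transformations, and for a fixed transformation the directional MSE has an explicit growth order. Finite-mode schemes can need $n$ encrypted scalars for one direction. Unrestricted time variation reduces the worst-case cost to exactly two, and to exactly $2p$ for full-order privacy on a $p$-dimensional subspace. These conclusions assume an ideal cipher, an exact model, and exact arithmetic, as in [1]. We have not determined, for a general exceptional direction, whether the optimum is one scalar or two.

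## Appendix

### A. Proofs of Lemmas 1 and 2

On the generalized eigenspace of a root $\lambda$ of multiplicity $j'$,

$$
\psi^{\mathrm T}F^i=\sum_{a=0}^{j'-1}\binom ia\lambda^{i-a}\,\psi^{\mathrm T}(F-\lambda I)^a.\tag{18}
$$

The last term is nonzero and dominates, so this restriction has norm $\asymp|\lambda|^ii^{j'-1}$. The norm of a functional is equivalent to the sum of the norms of its restrictions to the generalized eigenspaces. Hence $\|\psi^{\mathrm T}F^i\|\asymp\rho^ii^{j-1}$, and summation gives (4). The quadratic forms of the Gramians increase to infinity at every point of the unit sphere. By monotonicity and compactness they do so uniformly. This proves Lemma 1.

For Lemma 2, a standard Gaussian $\eta$ generates the law of (1). Write $\varphi^{\mathrm T}x(k)=f^{\mathrm T}\eta$, and write the stacked plaintext as $M\eta$. The conditional variance is the squared norm of the orthogonal projection of $f$ onto $\ker M$, which is the maximum in (5). ∎

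### B. Proof of Proposition 1

We use Young's inequality: convolution with an absolutely summable matrix sequence is a bounded operator on $\ell^2$. All constants below depend only on the system.

*Upper bound on $\varepsilon_k$.* Take a trajectory feasible in (5), and set

$$
\xi(t)=[A_+^{t-k}x_+(k);\,x_0(t)],\qquad e(t)=x(t)-[\xi(t);0].
$$

The increments of $\xi$ are $[0;B_0w(t)]$. The components of $e$ are $e_0(t)=0$ and

$$
e_+(t)=-\sum_{s=t}^{k-1}A_+^{t-1-s}B_+w(s),\qquad
e_{\mathrm s}(t)=A_{\mathrm s}^tx_{\mathrm s}(0)+\sum_{s<t}A_{\mathrm s}^{t-1-s}B_{\mathrm s}w(s).
$$

Both $A_+^{-1}$ and $A_{\mathrm s}$ are stable, so $\sum_{t\le k}\|e(t)\|^2\le c$. Since the plaintext vanishes,

$$
\Pi(t)C_{\mathrm u}\xi(t)=-\Pi(t)\big(Ce(t)+v(t)\big).
$$

Hence $J_k(\xi)\le c$, and $|\varphi^{\mathrm T}x(k)|\le c\sqrt{\Gamma_k^0(\varphi)}+c\|\varphi\|$. This proves the first inequality in (7).

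*Upper bound on $\Gamma_k$.* Let $J_k(\xi)\le1$, and fix $K$ with $A+BK$ stable. With $e(t)=x(t)-[\xi(t);0]$, run (1) using

$$
x(0)=0,\qquad w(t)=Ke(t),\qquad v(t)=-\Pi(t)Cx(t).
$$

The plaintext is zero, and

$$
e(t+1)=(A+BK)e(t)-[\omega(t);0],\qquad e(0)=-[\xi(0);0].
$$

Thus $\sum_{t\le k}\|e(t)\|^2\le c$. Since $v(t)=-\Pi(t)C_{\mathrm u}\xi(t)-\Pi(t)Ce(t)$, both $w$ and $v$ have bounded $\ell^2$ norm. As $\Sigma>0$, the trajectory comes from some $\eta$ with $\|\eta\|\le c$. Lemma 2 gives $|\varphi_{\mathrm u}^{\mathrm T}\xi(k)|\le c\sqrt{\varepsilon_k(\varphi)}+c\|\varphi\|$.

The inequality $\Gamma_k^0\le\Gamma_k$ holds by definition. Finally, if $A_0$ is absent, the sequences allowed in $\Gamma_k^0$ are $\xi(t)=A_{\mathrm u}^t\xi(0)$. Maximizing over the resulting ellipsoid of initial values gives (8). ∎

### C. Proof of Proposition 2

Let $\mathcal V=\operatorname{range}V$ and $H_k=\sum_{i=0}^k\|\varphi_{\mathrm u}^{\mathrm T}VA_V^i\|^2$. For a sequence in $\mathcal V$, we have $J_k=\mathcal E_k$, and the initial value and increments range freely over $\mathcal V$. By the Cauchy–Schwarz inequality, the maximum defining $\Gamma_k$, restricted to such sequences, equals $H_k$. Thus $\Gamma_k(\varphi)\ge H_k$.

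Conversely, let $k\ge n_{\mathrm u}$ and $J_k(\xi)\le1$. Write $\xi=\xi'+\xi''$ with $\xi'(t)\in\mathcal V$ and $\xi''(t)\perp\mathcal V$. The observability matrix vanishes on $\mathcal V$ and is injective on $\mathcal V^\perp$. Hence, for $t\le k-n_{\mathrm u}$,

$$
\|\xi''(t)\|\le c\sum_{i=0}^{n_{\mathrm u}-1}\|\Pi C_{\mathrm u}A_{\mathrm u}^i\xi(t)\|\le c\sum_{s=t}^{t+n_{\mathrm u}-1}\big(\|\Pi C_{\mathrm u}\xi(s)\|+\|\omega(s)\|\big).
$$

The remaining $n_{\mathrm u}$ times are covered by $\|\xi''(t+1)\|\le\|A_{\mathrm u}\|\|\xi''(t)\|+\|\omega(t)\|$, which follows from the invariance of $\mathcal V$. Therefore $\sum_{t\le k}\|\xi''(t)\|^2\le c$.

The increments of $\xi'$ are $\omega(t)-\xi''(t+1)+A_{\mathrm u}\xi''(t)$, so $\mathcal E_k(\xi')\le c$. It follows that $\Gamma_k(\varphi)\le c(H_k+\|\varphi\|^2)$. Proposition 1 and Lemma 1 finish the proof. ∎

### D. Proof of Proposition 3

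*The formula.* Let $\mathcal V$ attain the minimum in (13). Encrypting $C_{\mathrm u}\mathcal V$ at every step makes $\mathcal V$ unobservable, and Proposition 2 gives precise privacy.

Conversely, suppose a finite-mode scheme achieves precise privacy. Then (10) holds, and the proof of Theorem 1 yields $\beta$, $N$, and $\mathcal U$ satisfying (11) and (12). Taking $s$ to be a large multiple of $N$ gives $M_sC_{\mathrm u}\mathcal U=\{0\}$. Hence $\max_km_{\mathrm c}(k)\ge\dim C_{\mathrm u}\mathcal U$.

The map $\lambda\mapsto\lambda^N$ is injective on the spectrum of $A_{\mathrm u}$ and has nonzero derivative there. Hermite interpolation of its local inverses expresses $A_{\mathrm u}$ as a polynomial in $A_{\mathrm u}^N$. Thus $\mathcal U$ is $A_{\mathrm u}$-invariant. It contains $\beta$, so it is feasible in (13).

*The value $n$.* In both constructions below, $B$, $Q$, $R$, and $P(0)$ are identity matrices and $S=0$. Let $A$ be one upper triangular Jordan block with eigenvalue $2$, let $C=I_n$, and let $\varphi$ be the last coordinate vector. Every proper invariant subspace is orthogonal to $\varphi$, so $m^\star(\varphi)=n$.

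*Hardness.* We reduce from MinRank over the reals, which is NP-hard [15]: given rational $r\times r$ matrices $G_0,\ldots,G_q$, minimize the rank of $G(y)=G_0+\sum_{i=1}^qy_iG_i$ over $y\in\mathbb R^q$.

Let $h=r^2+r$ and $\mathcal P=\mathbb R[s]/(s^h)$. For $f\in\mathcal P$, let $\langle f\rangle$ denote its coefficient of $s^{h-1}$. The state is $\beta=(\beta_0,\ldots,\beta_q)\in\mathcal P^{q+1}$, written in the monomial basis. Let $A$ be multiplication by $2+s$, and let $\varphi^{\mathrm T}\beta=\beta_0(0)$. The entries of $C\beta$ are the numbers $\langle f\rangle$, where $f$ runs through

$$
\begin{aligned}
&s^{ar}\beta_i &&(0\le a<r,\ 0\le i\le q),\\
&s^{r^2}\sum_{i=0}^q\sum_{b=1}^r(G_i)_{ab}\,s^{b-1}\beta_i &&(1\le a\le r).
\end{aligned}\tag{19}
$$

The system has polynomial size. It is observable, because the numbers $\langle s^d\beta_i\rangle$, $0\le d<h$, determine $\beta$.

In (13) it suffices to consider cyclic subspaces $\mathcal P\beta$ with $\beta_0(0)\ne0$. Since $\beta_0$ is then a unit of $\mathcal P$, we may assume $\beta_0=1$. The expressions (19) are $\mathcal P$-linear in $\beta$, and the pairing $(f,f')\mapsto\langle ff'\rangle$ is nondegenerate. Hence $\dim C(\mathcal P\beta)$ equals the dimension $d(\beta)$ of the real span of the elements (19). Put $y_i=\beta_i(0)$ and distinguish two cases.

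- Some $\beta_i-y_i$ has a lowest nonzero term of degree $e$ with $1\le e<r$. The span then contains elements with the $2r$ distinct lowest degrees $ar$ and $ar+e$, $0\le a<r$. Thus $d(\beta)\ge2r\ge r+\operatorname{rank}G(y)$.
- Every $\beta_i$ equals $y_i$ modulo $s^r$. The second family in (19) then spans a subspace of $s^{r^2}\mathcal P$ of dimension $\operatorname{rank}G(y)$. The $r$ monomials $s^{ar}$ are independent modulo $s^{r^2}\mathcal P$, so again $d(\beta)\ge r+\operatorname{rank}G(y)$.

Equality holds when every $\beta_i$ is the constant $y_i$. Therefore $m^\star(\varphi)=r+\min_y\operatorname{rank}G(y)$. ∎

### E. Proof of Lemma 3

The values of $\mathcal E_k(\xi)$ follow directly from (15). Put $\gamma_a=\varphi_{\mathrm u}^{\mathrm T}(A_{\mathrm u}-\lambda I)^a\beta$, so that $\gamma_{j-1}\ne0$. By (18) and the identity $\sum_{i<k}\binom ia=\binom k{a+1}$,

$$
\varphi_{\mathrm u}^{\mathrm T}\xi(k)=\begin{cases}\sum_{a<j}\binom ka\lambda^{k-a}\gamma_a,&\rho>1,\\[3pt] \sum_{a<j}\binom k{a+1}\lambda^{k-1-a}\gamma_a,&\rho=1.\end{cases}
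$$

The term $a=j-1$ dominates, which gives the stated orders. If $\xi$ is hidden, (14) and (7) yield $\varepsilon_k(\varphi)\ge c\,g_{\rho,j}(k)$ for large $k$. By Proposition 2, $\varepsilon_k(\varphi)\le\bar\varepsilon_k(\varphi)\asymp g_{\rho,j}(k)$. ∎

### F. Proof of Proposition 4

The series $x_\infty=x_+(0)+\sum_{t\ge0}A_+^{-t-1}B_+w(t)$ converges in mean square. The difference $x_+(k)-A_+^kx_\infty$ has bounded covariance, and the covariances of $x_0(k)$ and $x_{\mathrm s}(k)$ grow at most polynomially.

By (18) and the assumption on the dominant root, there is a complex vector $f$, real if $\lambda$ is real, such that

$$
\varphi^{\mathrm T}x(k)=k^{j-1}\operatorname{Re}(\lambda^k\zeta)+\nu_k,\qquad \zeta=f^{\mathrm T}x_\infty,\qquad \mathrm E[\nu_k^2]=o(g_{\rho,j}(k)).
$$

At time $t$, encrypt the span of $\mathrm E[z(t)\operatorname{Re}\zeta]$ and $\mathrm E[z(t)\operatorname{Im}\zeta]$. All plaintexts are then uncorrelated with $\zeta$. By joint Gaussianity, the whole plaintext record is independent of $\zeta$.

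The eavesdropper's estimate of $\varphi^{\mathrm T}x(k)$ therefore equals its estimate of $\nu_k$. By the law of total variance and Proposition 2,

$$
0\le\bar\varepsilon_k(\varphi)-\varepsilon_k(\varphi)\le\mathrm E[\nu_k^2]=o(\bar\varepsilon_k(\varphi)).
$$

This proves the claim. ∎

## References

[1] Z. Hu, J. J. R. Liu, J. Shang, and Z. Shu, "Privacy-aware state estimation: From coarse to precise privacy protection," arXiv:2606.29412, 2026.

[2] J. Le Ny and G. J. Pappas, "Differentially private filtering," *IEEE Trans. Autom. Control*, vol. 59, no. 2, pp. 341–354, 2014.

[3] A. Tsiamis, K. Gatsis, and G. J. Pappas, "State estimation with secrecy against eavesdroppers," *IFAC-PapersOnLine*, vol. 50, no. 1, pp. 8385–8392, 2017.

[4] A. Tsiamis, K. Gatsis, and G. J. Pappas, "State-secrecy codes for networked linear systems," *IEEE Trans. Autom. Control*, vol. 65, no. 5, pp. 2001–2015, 2020.

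[5] A. Tsiamis, K. Gatsis, and G. J. Pappas, "An information matrix approach for state secrecy," arXiv:1809.07312, 2018.

[6] L. Huang, K. Ding, A. S. Leong, D. E. Quevedo, and L. Shi, "Encryption scheduling for remote state estimation under an operation constraint," *Automatica*, vol. 127, art. 109537, 2021.

[7] J. Shang and T. Chen, "Linear encryption against eavesdropping on remote state estimation," *IEEE Trans. Autom. Control*, vol. 68, no. 7, pp. 4413–4419, 2023.

[8] L. Zou, Z. Wang, B. Shen, and H. Dong, "Secure recursive state estimation of networked systems against eavesdropping: A partial-encryption-decryption method," *IEEE Trans. Autom. Control*, 2024, doi:10.1109/TAC.2024.3512413.

[9] "Intermittent encryption strategies for anti-eavesdropping estimation," arXiv:2406.10677, 2024.

[10] Y. Mo and B. Sinopoli, "Towards finding the critical value for Kalman filtering with intermittent observations," arXiv:1005.2442, 2010.

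[11] D. Marelli, T. Sui, E. Rohr, and M. Fu, "Stability of Kalman filtering with a random measurement equation: Application to sensor scheduling with intermittent observations," arXiv:1806.08098, 2018.

[12] R. M. Jungers, A. Kundu, and W. P. M. H. Heemels, "Observability and controllability analysis of linear systems subject to data losses," arXiv:1609.05840, 2016.

[13] Y. Zhang, R. Cheng, and Y. Xia, "Observability blocking for functional privacy of linear dynamic networks," in *Proc. 62nd IEEE Conf. Decision and Control*, 2023.

[14] C. Lech, "A note on recurring series," *Ark. Mat.*, vol. 2, pp. 417–421, 1953.

[15] J. F. Buss, G. S. Frandsen, and J. O. Shallit, "The computational complexity of some problems of linear algebra," *J. Comput. Syst. Sci.*, vol. 58, no. 3, pp. 572–596, 1999.

[16] G. H. Hardy and E. M. Wright, *An Introduction to the Theory of Numbers*, 6th ed. Oxford University Press, 2008, chs. XI and XXIII.
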